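# AdamL with sampled losses: An adaptive gradient method steered by its easiest examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdamL optimizer of Xia and Massei divides the squared gradient by the $\varphi$th power of the loss before averaging it, and $\varphi=4$ is recommended. In stochastic training, the loss value at hand is that of the current sample. We ask what AdamL learns from this value. We answer for logistic regression on separable data with one example per step, momentum, and a small constant learning rate.

For $\varphi>2$, the second moment estimate is governed by the *easiest* $1-\sqrt{\beta_2}$ fraction of the data. We prove convergence under a condition on $\beta_2$ that does not involve the number of examples. Whenever the ranking of the easiest examples settles, AdamL finds, up to an error $\mathcal O(1-\beta_2)$, the maximum margin classifier for the diagonal metric given by an explicit geometric mean of those examples. Adding one example that is not a support vector forces exact convergence to the maximum margin classifier of any prescribed diagonal metric. For features of equal magnitude, we determine the exact decay exponent of the loss for every $\varphi>0$, and find a transition at $\varphi=2$.

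## 1 Introduction

On separable data, infinitely many linear classifiers drive the logistic loss to zero, and the optimizer selects one of them. This *implicit bias* is a basic test of how an optimizer affects generalization.

AdamL (Xia and Massei, 2023) was designed to generalize better than Adam (Kingma and Ba, 2015) by feeding a loss value $\ell^{(k)}$ into the second moment estimate. For the cross-entropy, Xia and Massei take $\ell^{(k)}$ to be the objective value. They do not specify how it is evaluated in mini-batch training, where only the loss of the current sample is available without extra cost. One might expect this unbiased estimate to be a harmless substitute. However, it enters through a negative power, so for $\varphi>2$ the best fitted examples contribute the most.

**Prior Work.** Gradient descent and SGD converge in direction to the Euclidean maximum margin classifier (Soudry et al., 2018; Nacson et al., 2019). Full-batch Adam has a Euclidean bias with a fixed stability constant (Wang et al., 2021) and an $\ell_\infty$ bias without one (Zhang et al., 2024). Recent work studies the passage between the two (Fan and Szepesvári, 2026), annealed stability constants in smoothed sign descent (Wang et al., 2026), and learning rate schedules (Gronich and Vardi, 2026).

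The closest work is that of Baek et al. (2026) on Adam with one example per step, cyclic order, and a decaying learning rate. For features of equal magnitude they obtain the Euclidean classifier, assuming that the loss tends to zero. For general data they study a proxy for the limit $\beta_2\to1$. Assuming that its iterates and updates converge in direction, they obtain a diagonal metric built from the support vectors.

In these descriptions of the limit, examples that are not support vectors play no role. They can matter for AdaGrad, which never forgets its first gradients (Qian and Qian, 2019). Convergence itself is delicate: stochastic Adam can fail (Reddi et al., 2018), and the threshold on $\beta_2$ of Zhang et al. (2022) depends on the number of examples.

**Contribution of the paper.** We analyze the stochastic AdamL iteration itself, at fixed $\beta_1$ and $\beta_2$, without assuming that the loss tends to zero.

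- For $\varphi\ge2$, we prove convergence above a threshold on $\beta_2$ that is independent of the number and the probabilities of the examples (Proposition 5).
- For $\varphi>2$, we identify a bias set by the examples farthest from the decision boundary (Proposition 6). A single such example can impose any diagonal metric (Proposition 7).
- For features of equal magnitude, we compute the exact loss exponent (Proposition 8). For $\varphi>2$ it depends on $\beta_2$ and on the largest margins.

**Outline.** Section 2 states the algorithm and estimates its mean update. Section 3 contains the convergence results, Section 4 gives examples, and Section 5 concludes.

**Notation.** Operations on vectors act entrywise, $a\vee b=\max\{a,b\}$, and $a^+=a\vee0$. For a positive vector $\mathbf d$, let $\|\mathbf x\|_{\mathbf d}^2=\sum_id_ix_i^2$. The dual norm is $\|\cdot\|_{1/\mathbf d}$. Constants $c,C>0$ may depend on the data, the starting point, and all hyperparameters except $\eta$. For functions of $\mathbf x$, $A\lesssim B$ means $A\le C(1+\|\mathbf x\|)^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$.

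## 2 AdamL with sampled losses

Let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^n$ be the examples multiplied by their labels. Their margins are $\mu_j(\mathbf x)=\mathbf z_j^T\mathbf x$, and $\mu_{\min}=\min_j\mu_j$. An example is *easier* than another if its margin is larger. Given probabilities $p_j>0$, we minimize

$$f(\mathbf x)=\sum_{j=1}^Np_j\,L(\mu_j(\mathbf x)),\qquad L(t)=\log(1+e^{-t}).$$

Put $\sigma=-L'=1-e^{-L}$, $\sigma_j=\sigma(\mu_j)$, and $\psi=\sigma^2/L^\varphi$. Both $\log L$ and $\log\sigma$ are decreasing and 1-Lipschitz. For $\varphi\ge2$, the function $\psi=((1-e^{-L})/L)^2L^{2-\varphi}$ is increasing.

### 2.1 Algorithm

Draw independent indices $\xi^{(k)}$ with law $(p_j)$. Let $\ell^{(k)}$ and $\mathbf g^{(k)}$ be the value and the gradient of $L(\mu_{\xi^{(k)}}(\cdot))$ at $\mathbf x^{(k)}$. Starting from $\mathbf m^{(0)}=\mathbf w^{(0)}=\mathbf 0$, AdamL computes

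$$\begin{aligned}
\mathbf m^{(k+1)}&=\beta_1\mathbf m^{(k)}+(1-\beta_1)\,\mathbf g^{(k)},\\
\mathbf w^{(k+1)}&=\beta_2\mathbf w^{(k)}+(1-\beta_2)\frac{(\mathbf g^{(k)})^2}{\gamma\,(\ell^{(k)})^\varphi}+\varepsilon\,\ell^{(k)},\\
\mathbf x^{(k+1)}&=\mathbf x^{(k)}-\eta\,\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}}\,\frac{\mathbf m^{(k+1)}}{\sqrt{\mathbf w^{(k+1)}}}.
\end{aligned}$$

The following assumption holds throughout.

**Assumption 1.** Some $\mathbf x$ has $\mu_{\min}(\mathbf x)>0$, and all entries $z_{ji}$ are non-zero. Moreover, $0\le\beta_1<\sqrt{\beta_2}<1$ and $\eta,\gamma,\varepsilon,\varphi>0$. No set of examples has probability exactly $1-\sqrt{\beta_2}$.

The last condition holds for uniform sampling whenever $\sqrt{\beta_2}$ is irrational, as it is for $\beta_2=0.999$.

The maximum margin classifier for the metric $\mathbf d$ is $\mathbf u_{\mathbf d}=\arg\min\{\|\mathbf x\|_{\mathbf d}:\mu_{\min}(\mathbf x)\ge1\}$. We write $\mathbf u$ for the Euclidean one. If $\mu_{\min}(\mathbf x)>0$, put $\hat{\mathbf x}=\mathbf x/\mu_{\min}(\mathbf x)$. Since $\mathbf u_{\mathbf d}$ is the projection of the origin onto a convex set containing $\hat{\mathbf x}$,

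$$\|\hat{\mathbf x}-\mathbf u_{\mathbf d}\|_{\mathbf d}^2\le\|\hat{\mathbf x}\|_{\mathbf d}^2-\|\mathbf u_{\mathbf d}\|_{\mathbf d}^2.\tag{1}$$

### 2.2 The role of the easiest examples in the second moment estimate

Given a ranking of the examples, relabel them in that order and let $P_j=p_1+\dots+p_j$. Define

$$\chi(P)=\min\Big\{1,\frac{\log(1-P)}{\log\sqrt{\beta_2}}\Big\},\qquad\omega_j=\chi(P_j)-\chi(P_{j-1}),\tag{2}$$

with $\chi(1)=1$. Let $r$ be the index with $P_{r-1}<1-\sqrt{\beta_2}<P_r$. The weights $\omega_1,\dots,\omega_r$ are positive and sum to one. The others vanish.

Let $\xi_0,\xi_1,\dots$ be independent with law $(p_j)$, where the subscript is the age of a sample. For a positive $\mathbf y\in\mathbb R^N$, set

$$W=\sum_{t\ge0}\beta_2^t\,y_{\xi_t},\qquad D(\mathbf y)=\mathrm E[W^{-1/2}],\qquad A_j(\mathbf y)=(1-\beta_1)\sum_{t\ge0}\beta_1^t\,\mathrm E[W^{-1/2}\mid\xi_t=j].$$

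It is common to replace a moving average by its expectation. The next lemma shows that for widely spread values, $D$ is instead described by a geometric mean of the largest ones.

**Lemma 1.** *Let $y_1\ge\dots\ge y_N>y_{N+1}=0$. Put $\Pi=\prod_{j\le r}y_j^{-\omega_j/2}$ and $\rho=\max_{j\le r}y_{j+1}/y_j$.*

*(i) $c\,\Pi\le D(\mathbf y)\le C\,\Pi$, uniformly in $\mathbf y$.*

*(ii) As $\rho\to0$, we have $\sqrt{\beta_2}\,K-o(1)\le D(\mathbf y)/\Pi\le K+o(1)$, where $K>0$ depends only on $\beta_2,p_1,\dots,p_r$.*

*(iii) $D(\mathbf y\vee y_j)\le A_j(\mathbf y)\le\beta_2^{-1/2}D(\mathbf y)$ for every $j$.*

*(iv) If $r=1$ and $\rho\to0$, then $\sqrt{y_1}\,A_j(\mathbf y)\to c_j\in(0,\infty)$, where $c_j$ depends only on $\beta_1,\beta_2,p_1$ and on whether $j=1$.*

**Proof.** $\boxed{(i),(ii)}$ Let $\lambda=-\log\beta_2$. For a bounded random variable $Y\ge0$, define

$$J_Y(\theta)=\frac1\lambda\int_0^\theta\log\mathrm E[e^{-vY}]\,\frac{dv}v,\qquad\tilde D(Y)=\frac1{\sqrt\pi}\int_0^\infty e^{J_Y(\theta)}\frac{d\theta}{\sqrt\theta}.$$

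The functional $\tilde D$ is decreasing in $Y$ and homogeneous of degree $-1/2$. The function $J_Y$ is additive over independent summands.

Take $Y=y_{\xi_0}$. Then $\log\mathrm E[e^{-\theta W}]=\sum_t\log\mathrm E[e^{-\theta\beta_2^tY}]$. Since $\log\mathrm E[e^{-vY}]$ decreases in $v$, this sum lies between $J_Y(\theta/\beta_2)$ and $J_Y(\theta)$. The identity $W^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-\theta W}\theta^{-1/2}d\theta$ gives

$$\sqrt{\beta_2}\,\tilde D(Y)\le D(\mathbf y)\le\tilde D(Y).\tag{3}$$

Let $B_j$ be independent Bernoulli variables with $\mathrm P(B_j=0)=(1-P_j)/(1-P_{j-1})$. We may realize $\xi_0$ as the first $j$ with $B_j=1$. Then $Y_0=\sum_{j\le r}B_jy_j$ satisfies

$$Y_0/(1+N\rho)\le Y\le Y_0+\rho\,y_r.\tag{4}$$

Put $G_j(v)=v^{\omega_j/2}e^{J_{B_j}(v)}$, so that $v(\log G_j)'=\omega_j/2+\lambda^{-1}\log\mathrm E[e^{-vB_j}]$.

For $j<r$, (2) gives $\mathrm P(B_j=0)=\beta_2^{\omega_j/2}$. Hence $v(\log G_j)'=\lambda^{-1}\log(1+(\beta_2^{-\omega_j/2}-1)e^{-v})$, and $G_j$ increases to a finite limit $G_j(\infty)$.

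For $j=r$, we have $\mathrm P(B_r=0)<\beta_2^{\omega_r/2}$, so $G_r$ decays at least like a power at infinity. Also $G_r(v)\le v^{\omega_r/2}$. Thus $\int_0^\infty G_r(v)\,dv/v<\infty$.

For $\zeta\in[0,1]$, the substitution $v=\theta y_r$ and the equality $\sum_j\omega_j=1$ yield

$$\frac{\tilde D(Y_0+\zeta y_r)}{\Pi}=\frac1{\sqrt\pi}\int_0^\infty e^{-\zeta v/\lambda}\prod_{j\le r}G_j\Big(\frac{vy_j}{y_r}\Big)\frac{dv}v.$$

The right-hand side is at most $K:=\pi^{-1/2}\prod_{j<r}G_j(\infty)\int_0^\infty G_r(v)\,dv/v$. It is at least its positive value at $\zeta=1$ and $y_1=\dots=y_r$. By dominated convergence, it tends to $K$ as $\rho,\zeta\to0$. With (3) and (4), this proves both claims.

$\boxed{(iii)}$ The variable $W'=W-\beta_2^ty_{\xi_t}$ is independent of $\xi_t$. Deleting $\xi_t$ and lowering the age of all older samples by one produces a copy $W''$ of $W$ with $W'\ge\beta_2W''$. Therefore

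$$D(\mathbf y)\le\mathrm E[(W')^{-1/2}]\le\beta_2^{-1/2}D(\mathbf y),\tag{5}$$

which gives the upper bound. The lower bound follows from $W'+\beta_2^ty_j\le\sum_l\beta_2^l(y_{\xi_l}\vee y_j)$.

$\boxed{(iv)}$ With $W_0=\sum_t\beta_2^t\mathbb 1\{\xi_t=1\}$, we have $W_0\le W/y_1\le W_0+\rho/(1-\beta_2)$. Monotone convergence gives the limit, which is finite by (i) and (iii). ∎

### 2.3 The mean update

At the point $\mathbf x$, example $j$ adds to the $i$th entry of $\mathbf w$ the amount

$$y_{ji}=\tfrac{1-\beta_2}{\gamma}\,z_{ji}^2\,\psi(\mu_j)+\varepsilon L(\mu_j).$$

Let $\mathbf y_i=(y_{1i},\dots,y_{Ni})$, and define

$$Q_{ji}=p_j\sigma_jA_j(\mathbf y_i),\qquad H_i=\sum_jQ_{ji}z_{ji},\qquad h=\frac1n\sum_{j,i}Q_{ji},\qquad\mathbf V=\frac{\mathbf H}h.$$

Then $\eta\mathbf H(\mathbf x)$ is the stationary mean step when $\mathbf x$ is frozen. It is the analogue of the Adam vector field of Dereich and Jentzen (2024). The normalized field $\mathbf V$ is bounded.

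Rank the examples by decreasing margin at $\mathbf x$, and put

$$M(\mathbf x)=\sum_j\omega_j\mu_j^+=\int_0^\infty\chi\big(\mathrm P(\mu_{\xi_0}(\mathbf x)>v)\big)\,dv,$$

$$\Theta(\mathbf x)=\begin{cases}\frac12(\varphi\vee1)\,\mu_{\min}^+,&\varphi\le2,\\[2pt]\mu_{\min}^++(\frac\varphi2-1)\,M(\mathbf x),&\varphi\ge2.\end{cases}$$

The function $\Theta$ is Lipschitz and positively homogeneous.

**Lemma 2.** *We have $h\approx e^{-\Theta}$ and $Q_{ji}/h\lesssim e^{-(\mu_j^+-\mu_{\min}^+)/2}$.*

**Proof.** Note that $\sigma_j\approx L(\mu_j)\approx e^{-\mu_j^+}$, so $y_{ji}\approx\bar y_j:=e^{((\varphi\vee1)-2)\mu_j^+}$. Since $A_j$ is monotone and homogeneous, $Q_{ji}\approx e^{-\mu_j^+}A_j(\bar{\mathbf y})$.

If $\varphi\ge2$, Lemma 1(i),(iii) give $A_j(\bar{\mathbf y})\lesssim e^{-(\varphi/2-1)M}$. The reverse bound holds for the hardest example, since its $\bar y_j$ is the smallest.

If $\varphi<2$, we use $\beta_2^t\bar y_j\le W\le\max_l\bar y_l/(1-\beta_2)$ on $\{\xi_t=j\}$. As $\beta_1<\sqrt{\beta_2}$, this gives $Q_{ji}\lesssim e^{-(\varphi\vee1)\mu_j^+/2}$. The reverse bound holds for the hardest example, whose $\bar y_j$ is now the largest. ∎

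## 3 Convergence analysis

We first reduce the stochastic iteration to a deterministic one. This is a version of the ODE method (Kushner and Yin, 2003), with blocks whose lengths adapt to the mean step.

For $\delta\in(0,1]$, let $\delta_s=\delta/\sqrt{s+1}$ and $T_s=\sum_{l<s}\delta_l\ge\delta\sqrt s$. A *$\delta$-path* is a finite or infinite sequence with

$$\mathbf X_0=\mathbf x^{(0)},\qquad\|\mathbf X_{s+1}-\mathbf X_s-\delta_s\mathbf V(\mathbf X_s)\|\le\delta_s^{3/2}.$$

**Lemma 3.** *There is $\bar\delta>0$ with the following property. Suppose that, for some $\delta\le\bar\delta$ and common constants, all $\delta$-paths satisfy*

$$\mu_{\min}(\mathbf X_s)\ge c\,T_s-C.\tag{6}$$

*Define $k_0=0$, $\mathbf X_s=\mathbf x^{(k_s)}$, and $k_{s+1}=k_s+\lceil\delta_s/(\eta h(\mathbf X_s))\rceil$. With probability at least $1-C\eta$, the sequence $(\mathbf X_s)$ is a $\delta$-path and $\|\mathbf x^{(k)}-\mathbf X_s\|\le1$ whenever $k_s\le k\le k_{s+1}$. On this event, $\mu_{\min}(\mathbf x^{(k)})$ and $\|\mathbf x^{(k)}\|$ have exact order $\log k$, and*

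$$\log k=\max_{l\le k}\Theta(\mathbf x^{(l)})+\mathcal O(\log\log k).\tag{7}$$

*If in addition $\mu_{\min}(\mathbf X_s)\sim\max_{l\le s}\mu_{\min}(\mathbf X_l)$, then*

$$\liminf_{l\to\infty}\Theta(\hat{\mathbf x}^{(l)})-o(1)\le\frac{\log k}{-\log f(\mathbf x^{(k)})}\le\limsup_{l\to\infty}\Theta(\hat{\mathbf x}^{(l)})+o(1).\tag{8}$$

**Proof.** Call the steps $k_s\le k<k_{s+1}$ block $s$. Condition on the past up to the stopping time $k_s$, and assume that the two stated properties hold for all earlier blocks. Write $h=h(\mathbf X_s)$. The constants $c,C$ may depend on $\delta$. The estimates for actual steps below hold as long as the iterates of block $s$ have stayed within distance 1 of $\mathbf X_s$.

*Single steps.* Bound $\mathbf w^{(k+1)}$ from below by its term of age $t$, and use $\ell^{(k)}\le e^{-\mu_{\min}(\mathbf x^{(k)})}$. This gives

$$\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\le C\eta\sum_{t\le k}\big(\beta_1/\sqrt{\beta_2}\big)^te^{-\varphi\,\mu_{\min}(\mathbf x^{(k-t)})/2}.$$

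Every block contains a step, so (6) gives $\mu_{\min}(\mathbf x^{(k-t)})\ge c(T_s-t)-C$. We may decrease $c$ in (6) until the series converges. Each step then has length at most $\eta b_s$, where $b_s=Ce^{-cT_s}$. The same computation with frozen iterates gives $h\le b_s$, after enlarging $C$.

*Truncation.* All iterates so far have norm at most $C(1+T_s)$. Hence $h$, $\delta_s$, and all values of $\sigma_j$ and $y_{ji}$ at these iterates lie between $e^{-C(1+T_s)}$ and $e^{C(1+T_s)}$. Take $\tau=\lceil C(1+T_s)\rceil$ with $C$ large. Discarding the samples of age at least $\tau$ then changes $Q_{ji}(\mathbf X_s)$ by at most $\delta_sh$. For $k\ge k_s+\tau$, discarding these samples and the bias corrections changes the actual step by at most $\eta\delta_sh$.

*Concentration.* For $k_s+\tau\le k<k_{s+1}$, put

$$U_{ji}^{(k)}=\frac{(1-\beta_1)\,\sigma_j\sum_{t<\tau}\beta_1^t\,\mathbb 1\{\xi^{(k-t)}=j\}}{\big(\sum_{t<\tau}\beta_2^t\,y_{\xi^{(k-t)}i}\big)^{1/2}},$$

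with $\sigma_j$ and $y_{ji}$ evaluated at $\mathbf X_s$. These variables lie in $[0,b_s]$, by the single step computation. They are independent at lags of at least $\tau$, and their mean is within $\delta_sh$ of $Q_{ji}\le nh$.

Since $\tau b_s/\delta_s^2$ is bounded in $s$, we may assume $\eta\tau b_s\le\delta_s^2$ for all $s$. Otherwise $\eta$ exceeds a constant and the claim is void. Then $\eta h(k_{s+1}-k_s-\tau)\in[\delta_s-\delta_s^2,\delta_s]$. Using $\mathrm E[U^2]\le b_s\mathrm E[U]$, the variance of $\eta\sum_kU_{ji}^{(k)}$ is at most $C\eta\tau b_s\delta_s$. By Chebyshev's inequality, outside an event of probability at most $C\eta\tau b_s\delta_s^{-3}$,

$$\Big|\eta\sum_kU_{ji}^{(k)}-\delta_s\frac{Q_{ji}}h\Big|\le(n+2)\,\delta_s^2\qquad\text{for all }j,i.\tag{9}$$

*Comparison.* In this step the $\mathcal O$-constants do not depend on $\delta$, $\eta$, or $s$. The first $\tau$ steps have total length at most $\delta_s^2$. The functions $\log\sigma_j$ and $\log y_{ji}$ are globally Lipschitz. So, if the block has stayed within distance $\rho\le1$ of $\mathbf X_s$, each later step satisfies

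$$x_i^{(k+1)}-x_i^{(k)}=\eta\sum_jz_{ji}U_{ji}^{(k)}\big(1+\mathcal O(\rho)\big)+\mathcal O(\eta\delta_sh).$$

Take $\rho=1$. By (9), these steps have total length $\mathcal O(\delta_s)$. For $\bar\delta$ small, induction on $k$ shows that the whole block stays within distance $\mathcal O(\delta_s)<1$ of $\mathbf X_s$.

Now take $\rho=\mathcal O(\delta_s)$. Then (9) gives $\mathbf X_{s+1}-\mathbf X_s=\delta_s\mathbf V(\mathbf X_s)+\mathcal O(\delta_s^2)$, and the error is at most $\delta_s^{3/2}$ for $\bar\delta$ small. The failure probabilities sum over $s$ to at most $C\eta$.

*Number of steps.* Fix $\eta$. Lemma 2 gives $\log(k_{s+1}-k_s)=\Theta(\mathbf X_s)+\mathcal O(\log(2+T_s))$. Since $s\le T_s^2/\delta^2$ and $\Theta$ is Lipschitz, we have in block $s$

$$\log k=\max_{l\le k}\Theta(\mathbf x^{(l)})+\mathcal O(\log(2+T_s)).$$

By (6), the quantities $\mu_{\min}(\mathbf X_s)$, $\|\mathbf X_s\|$, and $\Theta(\mathbf X_s)$ have exact order $T_s$. This proves (7). Finally, (8) follows from (7), the homogeneity of $\Theta$, and $-\log f(\mathbf x^{(k)})=\mu_{\min}(\mathbf x^{(k)})+\mathcal O(1)$. ∎

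To control directions, we use a smoothed margin, as in Lyu and Li (2020) and Ji and Telgarsky (2021). For weights $\tilde p_j\ge1$, let

$$\Psi=L^{-1}\Big(\sum_j\tilde p_jL(\mu_j)\Big),\qquad\nabla\Psi=\sum_ja_j\mathbf z_j,\qquad a_j=\frac{\tilde p_j\sigma_j}{\sigma(\Psi)}.$$

We have $\Psi\le\mu_{\min}$, with bounded difference on $\{\mu_{\min}\ge0\}$. Hence $a_j\le\tilde p_j$. It follows in turn that $\Psi$, $\log a_j$, and $\nabla\Psi$ are Lipschitz.

The function $1-e^{-v}$ is concave and vanishes at zero, so $\sigma(\Psi)\le\sum_j\tilde p_j\sigma_j$, that is, $\sum_ja_j\ge1$. Testing $\nabla\Psi$ against $\mathbf u_{\mathbf d}$ gives

$$\|\nabla\Psi\|_{1/\mathbf d}\ge\frac1{\|\mathbf u_{\mathbf d}\|_{\mathbf d}},\qquad\sum_ja_j\|\mathbf z_j\|_{1/\mathbf d}\le\Lambda_{\mathbf d}\|\nabla\Psi\|_{1/\mathbf d},\tag{10}$$

where $\Lambda_{\mathbf d}=\|\mathbf u_{\mathbf d}\|_{\mathbf d}\max_j\|\mathbf z_j\|_{1/\mathbf d}/\mu_j(\mathbf u_{\mathbf d})$. Call a point *$\nu$-aligned* if, for some $\alpha>0$,

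$$\sum_j\|\mathbf z_j\|_{1/\mathbf d}\,\max_i\big|d_iQ_{ji}/\alpha-a_j\big|\le\nu\,\|\nabla\Psi\|_{1/\mathbf d}.$$

**Lemma 4.** *Let $\nu<1/2$. If a vertex $\mathbf X_s$ of a $\delta$-path is $\nu$-aligned and $\delta_s\le c$, then $\|\mathbf X_{s+1}-\mathbf X_s\|\ge c\,\delta_s$ and*

$$\Psi(\mathbf X_{s+1})-\Psi(\mathbf X_s)\ge\big(\sqrt{1-\nu^2}-C\sqrt{\delta_s}\big)\frac{\|\mathbf X_{s+1}-\mathbf X_s\|_{\mathbf d}}{\|\mathbf u_{\mathbf d}\|_{\mathbf d}},\tag{11}$$

*with $c,C$ independent of $\delta$ and $\nu$. If the vertices of an infinite $\delta$-path are $(\nu+o(1))$-aligned, then $\limsup_s\|\hat{\mathbf X}_s-\mathbf u_{\mathbf d}\|_{\mathbf d}\le2\nu\|\mathbf u_{\mathbf d}\|_{\mathbf d}$.*

**Proof.** Alignment gives $h\le C\alpha$ and $\|\mathbf d\,\mathbf H/\alpha-\nabla\Psi\|_{1/\mathbf d}\le\nu\|\nabla\Psi\|_{1/\mathbf d}$. The angle between $\mathbf d\,\mathbf H$ and $\nabla\Psi$, in the metric $1/\mathbf d$, therefore has sine at most $\nu$. With (10), we obtain

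$$\|\mathbf V\|\ge c,\qquad\nabla\Psi^T\mathbf V\ge\sqrt{1-\nu^2}\,\|\mathbf V\|_{\mathbf d}/\|\mathbf u_{\mathbf d}\|_{\mathbf d}.$$

The first two claims follow because $\nabla\Psi$ is bounded and Lipschitz.

For the last claim, sum (11). The path has infinite length and $\Psi\le\mu_{\min}$, so $\limsup_s\|\hat{\mathbf X}_s\|_{\mathbf d}\le\|\mathbf u_{\mathbf d}\|_{\mathbf d}/\sqrt{1-\nu^2}$. Now apply (1). ∎

### 3.1 Convergence results for general data

Let $z_{\min}$ and $z_{\max}$ be the extreme values of $|z_{ji}|$. Put $p_{\min}=\min_jp_j$, $f_0=f(\mathbf x^{(0)})$, and

$$\kappa=z_{\max}/z_{\min},\qquad\Lambda=\sqrt n\,z_{\max}\|\mathbf u\|,\qquad\Delta=\beta_2^{-1/2}-1.$$

The number $\Lambda\ge1$ is an inverse normalized margin of the data.

**Proposition 5.** *Let $\varphi\ge2$, and assume that*

$$5\kappa^3\Lambda\Delta\le1,\qquad\frac{\varepsilon f_0}{p_{\min}}\le y_*:=\tfrac{1-\beta_2}\gamma\,z_{\min}^2\,\psi\big(L^{-1}(2f_0)\big).\tag{12}$$

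*Then, with probability at least $1-C\eta$, we have $f(\mathbf x^{(k)})\to0$, and (7) and (8) hold.*

**Proof.** Fix $\mathbf x$ with $f(\mathbf x)\le f_0$. Let $S=\sum_jp_j\sigma_j$ and $D_i=D(\mathbf y_i)$. Fix a coordinate $i$ and an age $t$, and form $W$ and $W'$ from $\mathbf y_i$ as in (5). Define

$$D'=\mathrm E[(W')^{-1/2}],\qquad\Gamma(y)=D'-\mathrm E[(W'+\beta_2^ty)^{-1/2}].$$

The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$. We have $\mathrm E[W^{-1/2}\mid\xi_t=j]=D'-\Gamma(y_{ji})$, and (5) gives

$$\sum_jp_j\Gamma(y_{ji})=D'-D_i\le\Delta D_i.\tag{13}$$

Let $\underline y_j=\frac{1-\beta_2}\gamma z_{\min}^2\psi(\mu_j)\le y_{ji}$. By Markov's inequality, examples of total probability at least $1/2$ have loss at most $2f_0$, and so $\underline y_j\ge y_*$. Hence (13) gives $\Gamma(y_*)\le2\Delta D_i$. By (12), $\varepsilon L(\mu_j)\le y_*$ for all $j$. Concavity then yields

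$$\Gamma(y_{ji})\le\Gamma(\kappa^2\underline y_j+y_*)\le\kappa^2\,\Gamma(\underline y_j)+2\Delta D_i.$$

Now $\sigma_j$ decreases with the margin, whereas $\Gamma(\underline y_j)$ increases with it because $\varphi\ge2$. Chebyshev's sum inequality and (13) give $\sum_jp_j\sigma_j\Gamma(\underline y_j)\le S\Delta D_i$. Consequently,

$$\sum_jp_j\sigma_j\,\big|\mathrm E[W^{-1/2}\mid\xi_t=j]-D_i\big|\le(3+\kappa^2)\,S\Delta D_i.$$

Averaging over $t$, we obtain $|H_i+D_i\,\partial_if|\le4\kappa^2z_{\max}S\Delta D_i$.

Let $D_{\min}=\min_iD_i$. Since $\mathbf y_i\le\kappa^2\mathbf y_l$ for all $i,l$, we have $D_i\le\kappa D_{\min}$. Also $S\le-\mathbf u^T\nabla f\le\|\mathbf u\|\,\|\nabla f\|$. Therefore

$$-\nabla f^T\mathbf H\ge(1-4\kappa^3\Lambda\Delta)\,D_{\min}\|\nabla f\|^2\ge\tfrac15D_{\min}\|\nabla f\|^2,$$

while Lemma 1(iii) gives $h\le CD_{\min}\|\nabla f\|$.

Take $\tilde p_j=p_j/p_{\min}$. Then $\nabla\Psi$ is a positive multiple of $-\nabla f$, of norm at least $1/\|\mathbf u\|$. Hence $\nabla\Psi^T\mathbf V\ge c$ on $\{f\le f_0\}$. For $\delta$ small, induction shows that every $\delta$-path stays in this set and satisfies $\Psi(\mathbf X_{s+1})\ge\Psi(\mathbf X_s)+c\,\delta_s/2$. This verifies both hypotheses of Lemma 3. ∎

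The counterexamples to Adam use rare large gradients that are damped by their own contribution to the denominator. For $\varphi\ge2$, the examples with the smallest margins contribute least to the adaptive term, up to the factor $\kappa^2$. This is why the condition on $\beta_2$ involves neither $N$ nor $p_{\min}$.

For $\beta_2=0.999$, the first condition in (12) holds if $\kappa^3\Lambda\le399$. If also $\varphi=4$, $\gamma=1$, $\mathbf x^{(0)}=\mathbf 0$, and sampling is uniform, the second holds if $\varepsilon\le2\cdot10^{-4}z_{\min}^2/N$.

Since $\Theta(\hat{\mathbf x})\ge\varphi/2$, the loss decays no faster than $k^{-2/\varphi+o(1)}$. This does not conflict with the linear rates of Xia and Massei, because $f$ violates their Polyak–Łojasiewicz assumption. We next identify the classifier.

**Proposition 6.** *Let $\varphi>2$, assume (12), and consider a run in the event of Proposition 5. Suppose that the ranking of the easiest examples settles, in the sense that for some labeling $r<N$ and*

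$$\mu_j(\mathbf x^{(k)})-\max_{l>j}\mu_l(\mathbf x^{(k)})\to\infty,\qquad j=1,\dots,r.\tag{14}$$

*Let $\mathbf d=\prod_{j\le r}|\mathbf z_j|^{\omega_j}$, with the weights (2). Then*

*(i) $\limsup_k\|\hat{\mathbf x}^{(k)}-\mathbf u_{\mathbf d}\|_{\mathbf d}\le2\sqrt\kappa\,\Lambda\Delta\,\|\mathbf u_{\mathbf d}\|_{\mathbf d}$;*

*(ii) if $r=1$, then $\hat{\mathbf x}^{(k)}\to\mathbf u_{\mathbf d}$ and $f(\mathbf x^{(k)})=k^{-1/\Theta(\mathbf u_{\mathbf d})+o(1)}$.*

**Proof.** $\boxed{(i)}$ All margins tend to infinity along the path $(\mathbf X_s)$, so $y_{ji}\sim\frac{1-\beta_2}\gamma z_{ji}^2e^{(\varphi-2)\mu_j}$. By (14), Lemma 1(ii) applies to $\mathbf y_i$, and to $\mathbf y_i\vee y_{ji}$ for each $j>r$. In all these cases $K$ is the same, and

$$\Pi\sim\sqrt{\gamma/(1-\beta_2)}\;e^{-(\varphi/2-1)M}/d_i.$$

Keep $\tilde p_j=p_j/p_{\min}$, and take $\alpha=K\sqrt{\gamma/(1-\beta_2)}\,e^{-(\varphi/2-1)M}p_{\min}\sigma(\Psi)$. Lemma 1(iii) gives

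$$\sqrt{\beta_2}-o(1)\le\frac{d_iQ_{ji}}{\alpha a_j}\le\beta_2^{-1/2}+o(1),\qquad j>r.\tag{15}$$

For $j\le r$, the upper bound still holds, and $a_j\le\tilde p_j\sigma_j/\sigma(\mu_{\min})\to0$ by (14). By (10), the vertices are $(\Lambda_{\mathbf d}\Delta+o(1))$-aligned.

Since $z_{\min}\le d_i\le z_{\max}$, we have $\Lambda_{\mathbf d}\Delta\le\sqrt\kappa\,\Lambda\Delta\le1/5$. Lemma 4 gives the claim, because every iterate is within distance 1 of the vertex of its block.

$\boxed{(ii)}$ By Lemma 1(iv), the ratios in (15) have a common positive limit. After rescaling $\alpha$, the vertices are $o(1)$-aligned. Lemma 4 and (8) conclude the proof. ∎

Condition (14) holds whenever $\hat{\mathbf x}^{(k)}$ converges to a vector whose $r+1$ largest margins are distinct. It is automatic if, for all $j\le r$ and $l>j$, the vector $\mathbf z_j-\mathbf z_l$ is a non-zero non-negative combination of examples.

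For uniform sampling and $\beta_2=0.999$, we have $r=1$ when $N\le1999$. When $N=50{,}000$, the metric is essentially the geometric mean of the absolute values of the 25 easiest examples.

### 3.2 Convergence results with one added example

The next result needs neither (12) nor (14).

**Proposition 7.** *Let $\varphi>2$ and $\mathbf x^{(0)}=\mathbf 0$. Let $\mathbf d$ be any positive vector, and let $\mathbf u_{\mathbf d}$ be the corresponding classifier for the examples $\mathbf z_2,\dots,\mathbf z_N$. Choose $\mathbf v$ with $|\mathbf v|=\mathbf d$ and $\mathbf v^T\mathbf u_{\mathbf d}>0$. Add the example $\mathbf z_1=R\mathbf v$ with probability $p_1>1-\sqrt{\beta_2}$. For every sufficiently large $R$, with probability at least $1-C\eta$,*

$$\hat{\mathbf x}^{(k)}\to\mathbf u_{\mathbf d},\qquad f(\mathbf x^{(k)})=k^{-1/\Theta+o(1)},\qquad\Theta=1+\big(\tfrac\varphi2-1\big)R\,\mathbf v^T\mathbf u_{\mathbf d}.$$

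**Proof.** For $R$ large, the new example leaves $\mathbf u_{\mathbf d}$ unchanged, and $\Lambda_{\mathbf d}$ does not depend on $R$. Take $\tilde p_j=p_jc_j/\min_l(p_lc_l)$, with $c_j$ from Lemma 1(iv). Then $K_0=-\Psi(\mathbf 0)\ge0$ does not depend on $R$ either.

By (1), applied to the original examples, there are $\nu\in(0,1/4)$ and $c_0>0$ such that

$$\min_{j\ge2}\mu_j(\mathbf x)\ge(1-2\nu)\frac{\|\mathbf x\|_{\mathbf d}}{\|\mathbf u_{\mathbf d}\|_{\mathbf d}}\quad\Longrightarrow\quad\mathbf v^T\mathbf x\ge c_0\|\mathbf x\|_{\mathbf d}.$$

Consider the region

$$\Omega=\Big\{\mathbf x:\ \mu_{\min}(\mathbf x)\ge(1-\nu)\frac{\|\mathbf x\|_{\mathbf d}}{\|\mathbf u_{\mathbf d}\|_{\mathbf d}}-K_0\Big\}.$$

If $\mathbf x\in\Omega$ and $\|\mathbf x\|_{\mathbf d}\ge K_0\|\mathbf u_{\mathbf d}\|_{\mathbf d}/\nu$, the implication applies. For $R$ large, it gives

$$\mu_1(\mathbf x)\ge\max_{j\ge2}\mu_j(\mathbf x)+\|\mathbf x\|_{\mathbf d}.\tag{16}$$

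On the rest of $\Omega$, the margins $\mu_2,\dots,\mu_N$ are bounded independently of $R$. On all of $\Omega$, every margin is at least $-K_0$. As $\psi$ increases and $L$ decreases, we obtain $\psi(\mu_j)+L(\mu_j)\le C\psi(\mu_1)$ on $\Omega$ for all $j$, with $C$ independent of $R$. Thus, uniformly on $\Omega$,

$$y_{1i}=\tfrac{1-\beta_2}\gamma R^2d_i^2\,\psi(\mu_1)\big(1+\mathcal O(R^{-2})\big),\qquad y_{ji}/y_{1i}=\mathcal O(R^{-2})\quad(j\ge2).\tag{17}$$

By Lemma 1(iv), there is $\alpha=\alpha(\mathbf x,R)$ such that all ratios $d_iQ_{ji}/(\alpha a_j)$ tend to 1 as $R\to\infty$, uniformly on $\Omega$. By (10), every point of $\Omega$ is $\nu$-aligned once $R$ is large. Fix such an $R$.

Since $\sqrt{1-\nu^2}>1-\nu$, induction with (11) shows that, for $\delta$ small, every $\delta$-path satisfies

$$\Psi(\mathbf X_s)\ge-K_0+\frac{1-\nu}{\|\mathbf u_{\mathbf d}\|_{\mathbf d}}\sum_{l<s}\|\mathbf X_{l+1}-\mathbf X_l\|_{\mathbf d},$$

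and hence remains in $\Omega$. The sum is at least $c\,T_s$, and $\Psi(\mathbf X_s)$ increases. Both hypotheses of Lemma 3 therefore hold.

Along the resulting path, all margins tend to infinity. By (16) and $\varphi>2$, the error terms in (17) tend to zero. The vertices are thus $o(1)$-aligned, and Lemma 4 gives the direction. The rate follows from (8), since $\omega_1=1$. ∎

A suitable $\mathbf v$ always exists: give it the signs of $\mathbf u_{\mathbf d}$. The limit classifier fits the added example with an arbitrarily large margin. Yet this example alone sets the metric, and it makes the decay exponent as small as we like.

### 3.3 Convergence results for features of equal magnitude

Suppose now that $|z_{ji}|$ does not depend on $i$, as with $\pm1$ features. These are the scaled Rademacher data of Baek et al. (2026). As in their result for Adam, the limit is Euclidean, and we can determine the rate for all $\varphi$.

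**Proposition 8.** *For such data, every $\varphi>0$, and every starting point, with probability at least $1-C\eta$,*

$$\frac{\mathbf x^{(k)}}{\log k}\to\frac{\mathbf u}{\Theta(\mathbf u)},\qquad f(\mathbf x^{(k)})=k^{-1/\Theta(\mathbf u)+o(1)},$$

*where, with the examples ranked by decreasing margin at $\mathbf u$,*

$$\Theta(\mathbf u)=\begin{cases}1/2,&0<\varphi\le1,\\ \varphi/2,&1\le\varphi\le2,\\ 1+(\frac\varphi2-1)\sum_{j\le r}\omega_j\,\mathbf z_j^T\mathbf u,&\varphi\ge2.\end{cases}$$

**Proof.** Here $Q_{ji}$ does not depend on $i$. So $\mathbf V=\sum_jq_j\mathbf z_j$ for the probability vector $q_j=Q_{ji}/h$, and $\mathbf u^T\mathbf V\ge1$.

By Lemma 2, for $C$ large, the examples with $\mu_j^+>\mu_{\min}^++C\log(2+\|\mathbf x\|)$ contribute a bounded amount to $\mathbf x^T\mathbf V=\sum_jq_j\mu_j$. Since $\mu_{\min}^+\le\|\mathbf x\|/\|\mathbf u\|$, we obtain

$$\mathbf x^T\mathbf V(\mathbf x)\le\|\mathbf x\|/\|\mathbf u\|+C\log(2+\|\mathbf x\|).$$

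Fix $\delta\le\bar\delta$. The following estimates are uniform over $\delta$-paths. First, $\mathbf u^T\mathbf X_s\ge T_s-o(T_s)$, so $\|\mathbf X_s\|\to\infty$. The last display then gives $\|\mathbf X_{s+1}\|\le\|\mathbf X_s\|+\delta_s(1/\|\mathbf u\|+o(1))$, and hence $\|\mathbf X_s\|\le T_s/\|\mathbf u\|+o(T_s)$.

Together these bounds force $\mathbf X_s/T_s\to\mathbf u/\|\mathbf u\|^2$. Both hypotheses of Lemma 3 hold, and the claims follow from (7) and (8). ∎

The third regime is caused by sampling the loss. To see this, keep the sampled gradients, take $\ell^{(k)}=f(\mathbf x^{(k)})$, and let $\varphi\ge1$. Then $y_{ji}=\frac{1-\beta_2}\gamma z_{ji}^2\sigma_j^2/f^\varphi+\varepsilon f$.

The inequality $W'+\beta_2^ty_j\ge\beta_2^{t+1}(W''+y_j)$ gives $A_j(\mathbf y)\le CD(\mathbf y\vee y_j)$. With Lemma 1(i), this yields

$$Q_{ji}\lesssim f^{\varphi/2}\big(\sigma_j/\max_l\sigma_l\big)^{\chi(p_{\min})}.$$

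The reverse bound holds for the hardest example, because $W\lesssim f^{2-\varphi}$. These estimates replace Lemma 2, with $\Theta=\frac\varphi2\mu_{\min}^+$, and the proofs of Lemma 3 and Proposition 8 are unchanged. With the exact loss, the rate is therefore $k^{-2/\varphi+o(1)}$, whatever $\beta_2$ and the margins are.

## 4 Examples

The values below are evaluations of the preceding formulas, not simulations.

**Dependence of the rate on $\beta_2$.** Take $n=1$, $\varphi=4$, and $\beta_1=0.9$. Sample uniformly from 9,999 examples equal to $1$ and one equal to $11$. Proposition 8 gives $\Theta(\mathbf u)=2+10\,\chi(10^{-4})$.

| $\beta_2$ | Rate with the exact loss | Rate with the sampled loss |
|---|---|---|
| 0.99 | $k^{-1/2}$ | about $k^{-1/2.2}$ |
| 0.999 | $k^{-1/2}$ | about $k^{-1/4.0}$ |
| 0.9999 | $k^{-1/2}$ | $k^{-1/12}$ |

**Dependence of the classifier on one example.** Take $\mathbf z_2=(1,\dots,1)$ and $\mathbf z_1=R\mathbf d$, where $\mathbf d$ is positive and $R$ is large. Gradient descent converges in direction to $(1,\dots,1)$ for every $\mathbf d$. In the setting of Proposition 7, AdamL converges in direction to $1/\mathbf d$, which can be any positive direction.

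## 5 Conclusion

For $\varphi>2$, replacing the loss by its sampled value changes the asymptotic behavior of AdamL. The hardest examples supply the gradient, while the easiest $1-\sqrt{\beta_2}$ fraction of the data sets the metric and slows the decay of the loss. The same explicit weights (2) describe both effects.

The results are asymptotic, and the constant in the probability $1-C\eta$ has not been optimized. They concern linear models and one example per step. For larger batches, cancellation within a batch gradient destroys the Lipschitz property of $\log y_{ji}$ used in Lemma 3. That case, and the behavior of runs for which (14) fails, remain open.
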